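# The Price of an Unknown Covariance Matrix in Testing Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptical models can be tested at the correct level in high dimensions without assumptions on the covariance matrix. We ask whether *power* can be guaranteed in the same generality. The alternatives are those commonly used to assess such tests, $\mathbf x=\Sigma^{1/2}\mathbf s$, where $\mathbf s\in\mathbb R^p$ has i.i.d. non-normal entries. We determine the minimax detection boundary up to constants. If there are $n$ observations and the unknown matrix $\Sigma$ has condition number at most $\Gamma\le\infty$, then the smallest detectable excess kurtosis is of order
$$\frac{\min\{\Gamma,\ 1+p^2/n^2\}}{\sqrt{np}}.$$
Thus an unrestricted covariance matrix costs only a constant factor when $n\gtrsim p$, and order $p^{3/5}$ observations are necessary and sufficient to detect a fixed excess kurtosis. For a cumulant of even order $k$, the exponent $3/5$ becomes $(k-1)/(k+1)$. The boundary is attained by a polynomial-time test that does not use $\Gamma$ and has valid level under every elliptical distribution.

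*Keywords: elliptical models, goodness-of-fit, minimax testing, whitening, Malliavin calculus*

## 1 Introduction

Two extensions of the normal model underlie much of high-dimensional statistics. In an elliptical model, an observation in $\mathbb R^p$ equals $\mu+\xi\Sigma^{1/2}\mathbf u$, with a uniformly distributed direction $\mathbf u$ and an independent radius $\xi\ge0$. In an independent component model, it equals $\mu+\Sigma^{1/2}\mathbf s$, where $\mathbf s$ has i.i.d. standardized entries and $\Sigma^{1/2}$ is the symmetric square root of a positive definite matrix. For $p\ge2$, the two families share only the normal distributions, which makes the second a natural benchmark for tests of the first.

High-dimensional tests of ellipticity are recent. Tang and Li (2024) allow a slowly growing dimension. Wang and Lopes (2026) compare the average marginal kurtosis with a coordinate-free kurtosis. They prove that their test has the correct asymptotic level when $p\asymp n$, whatever $\Sigma$ may be, and they simulate its power against independent component models. Wu et al. (2026) prove consistency when the marginal kurtoses differ from one another, a condition that independent component models fail already for $\Sigma=I$. Zhang and Feng (2026) standardize the data, assuming a bounded spectrum and a sparse precision matrix.

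There is also work on neighboring problems. Liu et al. (2026) take the independent component model as the null hypothesis, with a bounded spectrum. Chen and Xia (2023) and Bing and Latremouille (2025) test normality, the latter through radial fluctuations, which an elliptical null leaves unrestricted. Auddy and Yuan (2025) study the estimation of well-conditioned mixing matrices. We know of no result giving a test of ellipticity uniform power over all $\Sigma$, or quantifying how ill-conditioning limits that power.

This paper asks how many observations are needed to tell the two models apart when $\Sigma$ is unknown. Validity for all $\Sigma$ does not bring power for all $\Sigma$: Proposition 1 shows that the Wang–Lopes test can have trivial power against a fixed component distribution. We prove that a different test is uniformly powerful, and that its sample size is optimal up to constants. For a fixed excess kurtosis, the answer has three regimes.

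| Condition number bound | $\Gamma\lesssim p^{1/2}$ | $p^{1/2}\lesssim\Gamma\lesssim p^{4/5}$ | $p^{4/5}\lesssim\Gamma\le\infty$ |
|---|---|---|---|
| Order of the required sample size | $1$ | $\Gamma^2/p$ | $p^{3/5}$ |

The test applies a weighted form of the Wang–Lopes comparison twice, once to the raw data and once after multiplication by $(\hat\Sigma+\lambda I)^{-1/2}$. Whitening is usually avoided when $p\gg n$, since $\Sigma^{-1/2}$ cannot be estimated. However, it suffices to flatten about $n$ directions, provided that the coordinate axes are not rotated too far in the process. At the population level, symmetric whitening is known to stay closest to the original variables (Kessy et al., 2018). We prove a sample estimate of this kind that does not involve the condition number.

The main difficulty in the lower bound is that a random covariance matrix couples all of the observations. We handle this with a change of variables, followed by repeated integration by parts with dimension-free constants.

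**Notation and conventions.** The entrywise $\ell_l$ norm of an array is $\|\cdot\|_l$, and $|\cdot|=\|\cdot\|_2$. The operator norm is $\|\cdot\|_{\rm op}$, the Loewner order is $\preceq$, and $A^{\circ l}$ is a Hadamard power. We abbreviate $\Sigma+\lambda I$ to $\Sigma+\lambda$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ depend only on the parameters $k$ and $B$ introduced below. We assume $p\ge2$ and set $0/0=0$.

## 2 Method

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be i.i.d., and fix an even integer $k=2q\ge4$. Kurtosis corresponds to $k=4$. Put $m=\lfloor n/(2k+4)\rfloor$ and
$$\mathbf y_i=(\mathbf x_{2i-1}-\mathbf x_{2i})/\sqrt2,\qquad 1\le i\le(k+2)m.$$
Differencing removes the center. It also preserves ellipticity, because a sum of independent spherical vectors is spherical.

Let $\mathcal T=\sum_j\mathbf e_j^{\otimes k}$, and let $\mathcal I$ be the symmetrization of $I^{\otimes q}$. Thus $\langle\mathcal T,v^{\otimes k}\rangle=\sum_jv_j^k$ and $\langle\mathcal I,v^{\otimes k}\rangle=(v^\top v)^q$, with the pairing extended bilinearly to complex vectors. For a real symmetric tensor $F$ of order $k$, and $\zeta=e^{2\pi\mathrm i/k}$, define
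$$h_F(v_1,\dots,v_q)=\operatorname{Re}\Big\langle F,\Big(\sum_{l=1}^q\zeta^lv_l\Big)^{\otimes k}\Big\rangle,\qquad g_F(v_1,\dots,v_q)=\langle F,v_1^{\otimes2}\otimes\cdots\otimes v_q^{\otimes2}\rangle.$$
The use of roots of unity to isolate a cumulant follows Good (1975). Our kernel is
$$H(v_1,\dots,v_k)=h_{\mathcal T}(v_1,\dots,v_q)\,g_{\mathcal I}(v_{q+1},\dots,v_k)-h_{\mathcal I}(v_1,\dots,v_q)\,g_{\mathcal T}(v_{q+1},\dots,v_k),$$
which can be evaluated in $O(p)$ operations for fixed $k$.

To interpret $H$, take $k=4$ and centered i.i.d. arguments with covariance $\Sigma$ and marginal kurtoses $\kappa_j$. Then $\mathbf EH$ is a positive multiple of
$$\sum_{j=1}^p\Sigma_{jj}^2\Big(\kappa_j-\frac{3(\operatorname{var}(|v_1|^2)+\operatorname{tr}(\Sigma)^2)}{2\operatorname{tr}(\Sigma^2)+\operatorname{tr}(\Sigma)^2}\Big).\tag{1}$$
This is the discrepancy of Wang and Lopes (2026), with weights $\Sigma_{jj}^2$.

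Divide the last $km$ differences into $m$ blocks of size $k$. For a $p\times p$ matrix $L$, let $H_b$ be the value of $H$ on block $b$ after each vector is multiplied by $L$, and set
$$Z(L)=\sum_{b=1}^mH_b\Big/\Big(\sum_{b=1}^mH_b^2\Big)^{1/2}.$$

### 2.1 Choosing the whitening matrix

Let $\tilde\Sigma=\frac1m\sum_{i\le m}\mathbf y_i\mathbf y_i^\top$ and $\hat\Sigma=\frac1m\sum_{m<i\le2m}\mathbf y_i\mathbf y_i^\top$. For a small constant $\epsilon>0$, put $r=\epsilon(m\wedge p)$, and let $\hat\lambda>0$ solve
$$\operatorname{tr}\big(\tilde\Sigma(\tilde\Sigma+\hat\lambda)^{-1}\big)=r.$$
If there is no solution, take $\hat\lambda=1$. With $\hat L=(\hat\Sigma+\hat\lambda)^{-1/2}$, the test rejects on the event
$$\mathsf R_n(\alpha)=\big\{|Z(I)|\vee|Z(\hat L)|>C_k/\sqrt\alpha\big\},$$
where $C_k$ depends only on $k$. If $m=0$, it does not reject.

## 3 Theory

The null hypothesis consists of all elliptical distributions, with arbitrary center, positive semidefinite scatter matrix and radial distribution. The alternatives are specified by $\delta>0$, $\Gamma\in[1,\infty]$ and a fixed constant $B\ge2(2k-1)!!$.

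**Assumption 1.** We have $\mathbf x_1=\mu+\Sigma^{1/2}\mathbf s_1$, where $\Sigma$ is positive definite and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\Gamma$. The entries of $\mathbf s_1$ are i.i.d. with mean 0, variance 1 and $\mathbf Es_{11}^{2k}\le B$. Their $k$th cumulant has absolute value at least $\delta$.

**Remarks.** For $k=4$, the last condition reads $|\mathbf Es_{11}^4-3|\ge\delta$. The entries may be skewed or discrete, and $\Gamma=\infty$ permits every positive definite matrix. Singular matrices must be excluded, since a symmetric distribution on a line is elliptical.

Our main results identify the detection boundary as
$$\delta_*=\frac{\big(\Gamma\wedge(1+p^2/n^2)\big)^{k/4}}{\sqrt{np}}.$$

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$.*

*(a) For a suitable $C_k$, every elliptical distribution satisfies $\mathbf P(\mathsf R_n(\alpha))\le\alpha$, for all $n$, $p$ and $\epsilon$.*

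*(b) There are constants $\epsilon=\epsilon(k,B,\beta)$ and $C_*=C_*(k,B,\alpha,\beta)$ with the following property. If $n\wedge p\ge C_*$ and Assumption 1 holds with $\delta\ge C_*\delta_*$, then $\mathbf P(\mathsf R_n(\alpha))\ge1-\beta$.*

**Theorem 2.** *There is $\delta_0=\delta_0(k)>0$, and for each $\eta>0$ there is $c_*=c_*(k,\eta)>0$, such that the following holds for all $n,p,\Gamma$ and all $\delta\le\delta_0\wedge c_*\delta_*$. Any test with level $\alpha$ over the centered normal distributions of condition number at most $\Gamma$ has power at most $\alpha+\eta$ against some distribution satisfying Assumption 1. The law of $s_{11}$ can be chosen to depend only on $k$ and $\delta$.*

**Corollary 1.** *Fix $\alpha+\beta<1$ and let $p$ be large.*

*(a) For fixed $\delta\le\delta_0$, the smallest sample size allowing level $\alpha$ and uniform power $1-\beta$ is of order*
$$1+\min\big\{\Gamma^{k/2}/p,\ p^{(k-1)/(k+1)}\big\}.$$

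*(b) Every fixed non-normal law of $s_{11}$ with all moments finite can be detected, uniformly over positive definite $\Sigma$, from $O(p^a)$ observations for some $a<1$. No single $a<1$ works for all such laws.*

The next result shows that the comparison of unwhitened kurtoses does not have this uniformity.

**Proposition 1.** *Let $p\asymp n$, and let $s_{11}$ have a fixed symmetric standardized law with a bounded density and a finite fourth moment. There are positive definite matrices $\Sigma$ for which the level-$\alpha$ test of Wang and Lopes (2026) has power at most $\alpha+o(1)$ against $\mathbf x_1=\Sigma^{1/2}\mathbf s_1$.*

**Remarks.** The two terms in $\delta_*$ correspond to the two statistics. For $Z(I)$, the key fact is that (1) equals the excess kurtosis times a squared norm (Lemma B.2), so its terms cannot cancel completely. For $Z(\hat L)$, we compare the non-symmetric matrix $\hat L\Sigma^{1/2}$ with its symmetric population version (Lemma C.3). That step uses the leave-one-out method for resolvents (Hachem et al., 2013; Cheng and Montanari, 2024), with errors that can be summed over arbitrarily many spectral scales.

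For the lower bound, $\Sigma^{1/2}$ is the identity plus a Wishart matrix whose rank is of order $n\vee(p/\sqrt\Gamma)\vee\sqrt p$. Each integration by parts gains a factor $(\text{rank}/p)^{1/2}$, and $k$ of them are available. The general technique comes from Malliavin calculus (Nualart, 2006; Bally and Caramellino, 2016). The work here lies in finding coordinates in which its constants do not grow with the dimension.

These results concern rates. The constant $C_k$ supplied by the proof is very conservative, and we make no claim about numerical performance. The upper bound uses the symmetry of $\Sigma^{1/2}$ and does not cover arbitrary mixing matrices.

## References

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* 53, 477–505.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

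Bing, X. and Latremouille, D. (2025). High-dimensional invariant tests of multivariate normality based on radial concentration. arXiv:2504.09237.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* 41, 2479–2512.

Chen, H. and Xia, Y. (2023). A normality test for high-dimensional data based on the nearest neighbor approach. *J. Amer. Statist. Assoc.* 118, 719–731.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52, 2879–2912.

Good, I. J. (1975). A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 333–337.

Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 36–63.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

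Kessy, A., Lewin, A. and Strimmer, K. (2018). Optimal whitening and decorrelation. *Amer. Statist.* 72, 309–314.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* 2015, 12991–13008.

Liu, M., Wang, S. and Lopes, M. E. (2026). A goodness-of-fit test for independent component models in high dimensions. arXiv:2605.20099.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 1175–1194.

Tang, Y. and Li, B. (2024). A nonparametric test for elliptical distribution based on kernel embedding of probabilities. *Ann. Statist.* 52, 2349–2374.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S. and Lopes, M. E. (2026). Testing elliptical models in high dimensions. *J. Amer. Statist. Assoc.* 121, 351–359. arXiv:2408.05514.

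Wu, W., Yang, B., Deng, M. and Guo, X. (2026). A new test for high-dimensional elliptical distributions. arXiv:2607.11304.

Zhang, H. and Feng, L. (2026). High-dimensional tests for elliptical models via radial–directional dependence. arXiv:2605.03592.

---

# Supplementary Material

Appendix A collects preliminary facts. Appendix B proves Theorem 1, using the analysis of whitening in Appendix C. Appendix D proves Theorem 2, and Appendix E proves the remaining statements. Background results are stated in Appendix F.

## A Preliminaries

Write $A=\Sigma^{1/2}$. Under Assumption 1, we reuse notation in Appendices A–C and write $\mathbf y_i=A\mathbf s_i$. The entries of $\mathbf s_i$ are now i.i.d., standardized and *symmetric*, with $2k$th moment $\lesssim1$. Their $k$th cumulant $\gamma$ satisfies $2^{1-q}\delta\le|\gamma|\lesssim1$. For a fixed vector $a$ and matrix $Q$, expansion of moments gives
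$$\|a^\top\mathbf s_1\|_{L^{2k}}\lesssim|a|,\qquad\operatorname{var}(\mathbf s_1^\top Q\mathbf s_1)\lesssim|Q|^2.\tag{2}$$

For a $p\times p$ matrix $M$, let $F_M=(M^\top)^{\otimes k}F$. Multiplying the arguments of $h_F$ or $g_F$ by $M$ replaces $F$ with $F_M$. With $N=M^\top M$, we have
$$\begin{gathered}\langle\mathcal T_M,\mathcal T\rangle=\|M\|_k^k,\qquad|\mathcal T_M|^2=\|MM^\top\|_k^k,\qquad|\mathcal I_M|\le|N|^q,\\ \langle\mathcal T_M,\mathcal I\rangle=\sum_j(MM^\top)_{jj}^q,\qquad\langle\mathcal I_M,\mathcal T\rangle=\sum_jN_{jj}^q.\end{gathered}\tag{3}$$
For a standard normal vector $\mathbf z$, Isserlis' formula $\mathbf E\mathbf z^{\otimes k}=(k-1)!!\,\mathcal I$ gives
$$\langle\mathcal I_M,\mathcal I\rangle=\mathbf E(\mathbf z^\top N\mathbf z)^q/(k-1)!!\gtrsim\operatorname{tr}(N)^q.\tag{4}$$
Tensor powers preserve the order of positive semidefinite matrices. Hence the first identity in (3) shows that
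$$0\preceq Q\preceq Q'\quad\Longrightarrow\quad\|Q\|_k\le\|Q'\|_k.\tag{5}$$

## B Level and power

### B.1 Proof of Theorem 1(a)

Write $\mathbf y_i=\xi_iA\mathbf u_i$. Condition on the first $2m$ differences and on all radii, and put $M=LA$ for $L\in\{I,\hat L\}$. The variables $H_b$ are then independent.

A symmetric tensor that is invariant under the orthogonal group is a multiple of $\mathcal I$. Consequently, when evaluated at the vectors $\xi_i\mathbf u_i$ of one block, $\mathbf Eh_F=a\langle F,\mathcal I\rangle$ and $\mathbf Eg_F=a'\langle F,\mathcal I\rangle$, where $a,a'$ do not depend on $F$. Taking $F=\mathcal T_M$ and $F=\mathcal I_M$ gives $\mathbf EH_b=0$.

Next, $H_b$ is a polynomial of bounded degree in $k$ independent directions. Split it into orthogonal pieces according to its parity in each direction. By inserting factors $|\mathbf u_i|^2=1$, each piece $f$ can be made homogeneous in each direction. Substituting $\mathbf z_i=|\mathbf z_i|\mathbf u_i$ then multiplies $f$ by an independent variable, which cannot decrease $\|f\|_{L^4}/\|f\|_{L^2}$. Lemma F.1 therefore gives $\mathbf EH_b^4\lesssim\sigma_b^4$, where $\sigma_b^2=\mathbf EH_b^2$ and the constant depends only on $k$.

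Order the blocks so that $\sigma_1\ge\sigma_2\ge\cdots$, and fix an integer $j\ge1$. The first $j$ blocks contribute at most $\sqrt j$ to $|Z(L)|$. So we may assume $j<m$ and $\sigma_j>0$. Put $v=\sum_b(\sigma_b\wedge\sigma_j)^2\ge j\sigma_j^2$.

The variable $\sum_b(\sigma_b\wedge\sigma_j)^2H_b^2/\sigma_b^2$ is at most $\sum_bH_b^2$. It has mean $v$ and variance $\lesssim\sigma_j^2v\le v^2/j$. By Chebyshev's inequality, with probability at least $1-C/j$ we have both $\sum_bH_b^2\ge v/2$ and $|\sum_{b>j}H_b|\le\sqrt{jv}$. Thus $\mathbf P(|Z(L)|>3\sqrt j)\le C/j$. Take $j=\lceil2C/\alpha\rceil$ and apply a union bound. ∎

### B.2 Proof of Theorem 1(b)

For a fixed invertible $M$ and $N=M^\top M$, define
$$a=\langle\mathcal I_M,\mathcal I\rangle,\qquad\theta=\langle\mathcal T_M,\mathcal I\rangle/a,\qquad F=\mathcal T_M-\theta\mathcal I_M,$$
so that $\langle F,\mathcal I\rangle=0$. Let $F^{(l)}$ be the contraction of $F$ with $I^{\otimes l}$, and set
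$$\Delta=\langle F,\mathcal T\rangle,\qquad V=|F|^2+\Big(\frac{\|N\|_{\rm op}}{\operatorname{tr}N}\Big)^q\sum_{l=1}^{q-1}|F^{(l)}|^2.$$

Condition on $L$ and take $M=LA$. If $|Z(L)|\le t$, then either $|\sum_bH_b|<m|\mathbf EH_1|/2$ or $\sum_bH_b^2\ge m^2(\mathbf EH_1)^2/(4t^2)$. The Chebyshev and Markov inequalities and Lemma B.1 give
$$\mathbf P(|Z(L)|\le t\mid L)\lesssim\frac{1+t^2}{m}\Big(1+\frac{V}{\gamma^2\Delta^2}\Big).\tag{6}$$

If $\Gamma\le1+p^2/n^2$, take $L=I$. Lemma B.2 gives $V/(m\gamma^2\Delta^2)\lesssim\delta_*^2/\delta^2$, and the result follows for large $C_*$.

Otherwise take $L=\hat L$. The inequality $\delta_*\le\delta\lesssim1$ forces $n\gtrsim p^{(k-1)/(k+1)}$, and so
$$p/m^q\le p^{q-1}/r^q\lesssim\epsilon^{-q}p^{-1/(k+1)}.$$
Choose $\epsilon$ small and then $C_*$ large. By Proposition 2, the hypotheses of Lemma B.3 hold with probability at least $1-\beta/2$. On that event,
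$$m\Delta^2/V\gtrsim mr^k/p^{k-1}\gtrsim\epsilon^k/\delta_*^2.$$
Increasing $C_*$ makes the probability in (6) at most $\beta/2$ for $t=C_k/\sqrt\alpha$. ∎

**Lemma B.1.** *For $H=H(M\mathbf s_1,\dots,M\mathbf s_k)$, we have $\mathbf EH=q\gamma a\Delta$ and $\mathbf EH^2\lesssim a^2(\gamma^2\Delta^2+V)$.*

*Proof.* In terms of the vectors $\mathbf s_i$, we have $H=h_Fg_{\mathcal I_M}-h_{\mathcal I_M}g_F$, and the $h$ factors are independent of the $g$ factors.

The entries of $w=\sum_{l\le q}\zeta^l\mathbf s_l$ are i.i.d. Since $\zeta^q=-1$ and the $\mathbf s_l$ are symmetric, $\zeta w$ has the same law as $w$. Hence $\mathbf Ew_j^l=0$ for $0<l<k$, and $\mathbf Ew_j^k$ equals the $k$th cumulant of $w_j$, which is $q\gamma$.

For a symmetric tensor $Q$, group the monomials of $\langle Q,w^{\otimes k}\rangle$ by their sets of indices. After centering, distinct groups are orthogonal, and each has boundedly many terms. Therefore
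$$\mathbf Eh_Q=q\gamma\langle Q,\mathcal T\rangle,\qquad\operatorname{var}(h_Q)\lesssim|Q|^2.$$
In particular, $\mathbf Eh_F^2\lesssim\gamma^2\Delta^2+|F|^2$, and (3) gives $\mathbf Eh_{\mathcal I_M}^2\lesssim|N|^{2q}\le(\|N\|_{\rm op}\operatorname{tr}N)^q$.

Next, $\mathbf Eg_{\mathcal I_M}=a$ and $\mathbf Eg_F=0$. The bound $|g_{\mathcal I}(v_1,\dots,v_q)|\le\prod_l|v_l|^2$ and (4) give $\mathbf Eg_{\mathcal I_M}^2\lesssim a^2$. Finally, expand $g_F$ using $\mathbf s_i^{\otimes2}=I+(\mathbf s_i^{\otimes2}-I)$. The centered factors are independent and have bounded covariance operators by (2). Thus $\mathbf Eg_F^2\lesssim\sum_{l=0}^{q-1}|F^{(l)}|^2$. Combining these estimates with (4) proves the lemma. ∎

**Lemma B.2.** *If $M=A$ and $\Gamma<\infty$, then $\Delta^2/V\gtrsim p\,\Gamma^{-q}$.*

*Proof.* The ratio is scale invariant, so assume $\|A\|_{\rm op}=1$. Put $W=\mathcal T-\theta\mathcal I$. Then $F=A^{\otimes k}W$, and $\langle F,\mathcal I\rangle=0$ implies
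$$\Delta=\langle A^{\otimes k}W,W\rangle\ge\Gamma^{-q}|W|^2.$$
We have $|\mathcal T|^2=\langle\mathcal T,\mathcal I\rangle=p$ and $|\mathcal I|^2=\prod_{l=0}^{q-1}\frac{p+2l}{1+2l}\ge p(p+2)/3$. Hence $|W|^2\ge p-3p/(p+2)\ge p/4$.

Since $0\preceq A^{\otimes k}\preceq I$, we have $|F|^2\le\Delta$. For a unit tensor $Q$ of order $k-2l$, the Cauchy–Schwarz inequality for the form $A^{\otimes k}$ gives
$$\langle F^{(l)},Q\rangle^2=\langle A^{\otimes k}W,Q\otimes I^{\otimes l}\rangle^2\le\Delta\operatorname{tr}(A^2)^l.$$
As $\operatorname{tr}(A^2)\ge1$, it follows that $V\le q\Delta$. ∎

**Lemma B.3.** *Suppose that $M$ and a matrix $0\preceq K\preceq I$ satisfy (7) below, and that $p^{q-1}\le cr^q$ for a small enough $c$. Then $\Delta^2/V\gtrsim r^k/p^{k-1}$.*

*Proof.* We have $\|N\|_{\rm op}\le2$, $\operatorname{tr}N\asymp r$ and $N_{jj}\le2K_{jj}$. By Cauchy–Schwarz, both $\sum_jN_{jj}^q$ and $\sum_j(MM^\top)_{jj}^q$ are $\lesssim\sqrt p\,\|K\|_k^q$. Hence $\theta\lesssim\sqrt p\,r^{-q}\|K\|_k^q$, and
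$$\Delta=\|M\|_k^k-\theta\sum_jN_{jj}^q\ge(2^{-k}-Cp/r^q)\|K\|_k^k\gtrsim\|K\|_k^k.$$
Also, (3) gives $|F|\le\|MM^\top\|_k^q+\theta|N|^q\lesssim\|K\|_k^q$. Since $|F^{(l)}|^2\le p^l|F|^2$, we obtain $V\lesssim\|K\|_k^k$. Finally, $K\succeq K^2$ implies
$$\|K\|_k^k\ge\sum_jK_{jj}^k\ge\operatorname{tr}(K)^k/p^{k-1}\gtrsim r^k/p^{k-1}.\qquad∎$$

## C Regularized whitening

For $\lambda>0$, put $K_\lambda=A(\Sigma+\lambda)^{-1/2}$, $M_\lambda=(\hat\Sigma+\lambda)^{-1/2}A$ and $d_\lambda=\operatorname{tr}(K_\lambda^2)$.

**Proposition 2.** *Suppose Assumption 1 holds, $\epsilon$ is sufficiently small, and $r\ge8$. With probability at least $1-C(\sqrt\epsilon+p/m^q+me^{-cm})$, the matrices $K=K_{\hat\lambda}$ and $M=M_{\hat\lambda}$ satisfy*
$$\begin{gathered}r/8\le\operatorname{tr}(K^2)\le32r,\qquad M^\top M\preceq2K^2,\qquad|M|\ge|K|/2,\\ \|M\|_k\ge\|K\|_k/2,\qquad\|MM^\top\|_k\le30\|K\|_k.\end{gathered}\tag{7}$$

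*Proof.* Lemma C.2 gives the first assertion. Condition on $\hat\lambda$, which is independent of $\hat\Sigma$. The second assertion holds on the event $\mathcal G$ of Lemma C.1, and the last follows from Lemma C.4.

For a fixed $Q\succeq0$, applying Lemma C.3 to its eigenvectors gives
$$\mathbf E\big[|\operatorname{tr}(Q(M-K))|1_{\mathcal G}\big]\lesssim\sqrt\epsilon\,\operatorname{tr}(QK).$$
By the Schur product theorem, we may take $Q=K^{\circ(l-1)}$ for $l\in\{2,k\}$. The Markov and Hölder inequalities then show that, on $\mathcal G$ and outside an event of probability $C\sqrt\epsilon$,
$$\|M\|_l\|K\|_l^{l-1}\ge\operatorname{tr}(QM)\ge\tfrac12\|K\|_l^l.\qquad∎$$

In the following lemmas, $\lambda$ is deterministic, its subscript is omitted, and the vectors defining $\hat\Sigma$ are indexed by $1,\dots,m$. For $J\subset\{1,\dots,m\}$, let
$$\hat\Sigma_J=\frac1m\sum_{i\notin J}\mathbf y_i\mathbf y_i^\top,\qquad\mathcal G_J=\{\hat\Sigma_J+\lambda\succeq(\Sigma+\lambda)/2\},\qquad\mathcal G=\bigcap_i\mathcal G_{\{i\}}.$$
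The first lemma is a lower-tail bound of a known type (Koltchinskii and Mendelson, 2015; Oliveira, 2016).

**Lemma C.1.** *There is $c_0\in(0,1/4]$ such that, if $1\le d\le c_0m$ and $J$ has at most two elements, then $\mathbf P(\mathcal G_J^c)\le e^{-cm}$.*

*Proof.* Let $\varphi(x)=x^2\wedge b^2$. By (2), a constant $b$ can be chosen so that $\mathbf E\varphi(a^\top K\mathbf s_1)\ge|Ka|^2-1/8$ for all unit vectors $a$. By symmetrization and contraction,
$$\sup_{|a|=1}\frac1m\sum_{i\notin J}\big(\mathbf E\varphi(a^\top K\mathbf s_i)-\varphi(a^\top K\mathbf s_i)\big)$$
has mean at most $4b\sqrt{d/m}\le1/8$. By the bounded differences inequality, it is at most $1/4$ with probability at least $1-e^{-cm}$. Since $2/m\le1/8$ for small $c_0$, on this event
$$1-|Ka|^2+\frac1m\sum_{i\notin J}(a^\top K\mathbf s_i)^2\ge\frac12\quad\text{for all unit }a.$$
This is the event $\mathcal G_J$. ∎

**Lemma C.2.** *Under the conditions of Proposition 2, $r/8\le d_{\hat\lambda}\le32r$ with probability at least $1-C\epsilon-e^{-cm}$.*

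*Proof.* The function $d_\lambda$ decreases continuously from $p$ to $0$, and $\tilde d_\lambda=\operatorname{tr}(\tilde\Sigma(\tilde\Sigma+\lambda)^{-1})$ is continuous and decreasing. It suffices to show that $\tilde d>r$ at the point where $d=32r$, and $\tilde d<r$ at the point where $d=r/8$.

At either point, put $P=K^2$ and $\tilde P=(\Sigma+\lambda)^{-1/2}\tilde\Sigma(\Sigma+\lambda)^{-1/2}$. Then $\tilde d=\operatorname{tr}(\tilde P(I-P+\tilde P)^{-1})$. By (2), $\operatorname{var}(\operatorname{tr}\tilde P)\lesssim d/m$ and $\mathbf E|\tilde P-P|^2\lesssim d^2/m$. So with probability at least $1-C\epsilon$, we have $d/2\le\operatorname{tr}\tilde P\le2d$ and $|\tilde P|^2\le4d$. In that case,
$$\tilde d\ge\operatorname{tr}(\tilde P(I+\tilde P)^{-1})\ge\frac{(\operatorname{tr}\tilde P)^2}{\operatorname{tr}\tilde P+|\tilde P|^2}\ge\frac d{18}.$$
On the event of Lemma C.1 for $\tilde\Sigma$, we also have $\tilde d\le2\operatorname{tr}\tilde P\le4d$. These two bounds give the required inequalities. ∎

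**Lemma C.3.** *If $1\le d\le c_0m$, then every fixed $u\in\mathbb R^p$ satisfies*
$$\mathbf E\big[|u^\top(M-K)u|1_{\mathcal G}\big]\lesssim\sqrt{d/m}\;u^\top Ku.$$

*Proof.* Fix $z\ge\lambda$, and put
$$P=K_z^2,\qquad v_i=K_z\mathbf s_i,\qquad\hat P=\frac1m\sum_iv_iv_i^\top,\qquad R=(I-P+\hat P)^{-1}.$$
Define $R_J$ by omitting the terms $i\in J$. We have $\operatorname{tr}P\le d$, and $0\preceq R\preceq R_J\preceq2I$ on $\mathcal G_J$. Let $\vartheta=(1+\operatorname{tr}(PR)/m)^{-1}$ and $\vartheta_i=(1+v_i^\top R_iv_i/m)^{-1}$. The Sherman–Morrison formula gives
$$v_i^\top R=\vartheta_iv_i^\top R_i,\qquad R_i-R=\vartheta_iR_iv_iv_i^\top R_i/m.\tag{8}$$

*Step 1.* We claim that, for fixed vectors $a,b$,
$$\mathbf E\big[|a^\top(\hat P-\vartheta P)Rb|1_{\mathcal G}\big]\lesssim m^{-1/2}|K_za||b|.\tag{9}$$
Normalize so that $|K_za|=|b|=1$. By (8), the bilinear form is the average over $i$ of
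$$(\vartheta_i-\vartheta)\,a^\top v_iv_i^\top R_ib+\vartheta\,a^\top P(R_i-R)b+\vartheta\,a^\top(v_iv_i^\top-P)R_ib.$$
On $\mathcal G_i$, the matrix $R_i-R$ has rank at most one and norm at most 2. Thus
$$|\vartheta_i-\vartheta|\le\big(|v_i^\top R_iv_i-\operatorname{tr}(PR_i)|+2\big)/m.$$
Since $(R_i,\mathcal G_i)$ is independent of $v_i$, (2) and Cauchy–Schwarz bound the $L^1$ norm of the first term on $\mathcal G_i$ by $C\sqrt d/m$. By (8), the corresponding bound for the second term is $C/m$.

For the third term, let $X_i=a^\top(v_iv_i^\top-P)R_ib\,1_{\mathcal G_i}$, and define $X_i^{j}$ in the same way with $R_{ij}$ and $\mathcal G_{ij}$. Both have mean zero when only $v_i$ is integrated out, and $X_i^j$ does not involve $v_j$. Hence
$$\mathbf EX_1X_2=\mathbf E\big[(X_1-X_1^{j})(X_2-X_2^{i})\big]\quad\text{with }(i,j)=(1,2).$$
Using (2), the analogue of (8) for $R_{12}-R_1$, and Lemma C.1,
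$$|\mathbf EX_1X_2|\lesssim\mathbf E|R_1b1_{\mathcal G_1}-R_{12}b1_{\mathcal G_{12}}|^2\lesssim\frac{\mathbf E[|v_2|^2(v_2^\top R_{12}b)^21_{\mathcal G_{12}}]}{m^2}+e^{-cm}\lesssim\frac d{m^2}+e^{-cm}.$$
Also $\mathbf E[(X_1)^2]\lesssim1$. The average of the $X_i$ therefore has second moment $\lesssim1/m$, which proves (9).

*Step 2.* On $\mathcal G$, we have $0\le1-\vartheta\le2d/m\le1/2$. With $U=(I-(1-\vartheta)P)^{-1}$,
$$R=U-U(\hat P-\vartheta P)R,\qquad U=\sum_{l\ge0}(1-\vartheta)^lP^l.$$
Take $a=(\Sigma+z)^{-1/2}u$ and $b=K_zu$, so that $a^\top Rb=u^\top(\hat\Sigma+z)^{-1}Au$. Apply (9) to each deterministic vector $P^la$ and sum with weights $2^{-l}$. Since $U$ commutes with $\Sigma$ and $0\preceq U-I\preceq(4d/m)I$, we get
$$\begin{aligned}&\mathbf E\Big[\big|u^\top\big((\hat\Sigma+z)^{-1}-(\Sigma+z)^{-1}\big)Au\big|1_{\mathcal G}\Big]\\&\qquad\lesssim\frac dm\,u^\top A(\Sigma+z)^{-1}u+\frac{|Ku|}{\sqrt m}\,|A(\Sigma+z)^{-1}u|.\end{aligned}\tag{10}$$

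*Step 3.* Set $z=\lambda+t^2$ and integrate, using $x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}dt$. The first term in (10) contributes a constant times $(d/m)u^\top Ku$.

For the second term, work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. At most $2d$ of them exceed $\lambda$. Treating these coordinates one at a time and the rest together gives
$$\frac2\pi\int_0^\infty|A(\Sigma+\lambda+t^2)^{-1}u|\,dt\le\sum_{\lambda_j>\lambda}|(Ku)_j|+\Big(\sum_{\lambda_j\le\lambda}\frac{\lambda_ju_j^2}{\lambda}\Big)^{1/2}\le(\sqrt{2d}+\sqrt2)|Ku|.$$
The lemma follows because $|Ku|^2\le u^\top Ku$. ∎

**Lemma C.4.** *We have $\mathbf P(\mathcal G\cap\{\|MM^\top\|_k>30\|K\|_k\})\lesssim p/m^q$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues at most $\lambda$. Put $Q=\Pi\Sigma\Pi/\lambda$ and $\hat Q=\Pi\hat\Sigma\Pi/\lambda$. Both $I-\Pi$ and $Q$ are $\preceq2K^2$, and $2(I-\Pi)+Q\preceq4K^2$. On $\mathcal G$ we have $\|M\|_{\rm op}^2\le2$. The identity
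$$\sqrt\lambda\,M^\top=A-M^\top\big((\hat\Sigma+\lambda)^{1/2}-\sqrt\lambda\big)$$
and the inequality $(\sqrt{x+\lambda}-\sqrt\lambda)^2\le x$ therefore give, for every $u$,
$$|M^\top u|\le\sqrt2\,|(I-\Pi)u|+|Q^{1/2}u|+\sqrt2\,|\hat Q^{1/2}u|.$$
Hence $MM^\top\preceq12K^2+6\hat Q$, and (5) yields $\|MM^\top\|_k\le24\|K\|_k+6\|\hat Q-Q\|_k$. By (2) and the Marcinkiewicz–Zygmund inequality,
$$\mathbf E\|\hat Q-Q\|_k^k\lesssim m^{-q}\Big(\sum_jQ_{jj}^q\Big)^2\lesssim pm^{-q}\|K\|_k^k.$$
Markov's inequality completes the proof. ∎

## D The lower bound

Constants in this appendix depend only on $k$, and $r$ now denotes an integer rank. Let $\phi$ be the standard normal density. Fix a smooth compactly supported function $w$ with $\int w=1/k!$, and define
$$f_t=\phi+tw^{(k)},\qquad0\le t\le\delta_0,$$
where $\delta_0\le1$ is small enough that $\phi/2\le f_t\le3\phi/2$. The density $f_t$ has the same first $k-1$ moments as $\phi$. Its $k$th cumulant is $t$, and its $2k$th moment is at most $B$.

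Let $S\in\mathbb R^{n\times p}$ have i.i.d. entries with density $f_t$, and let $G\in\mathbb R^{p\times r}$ be an independent standard normal matrix. For a constant $c_1\in(0,1]$ chosen in Lemma D.2, put
$$A=I+\frac{GG^\top}{c_1r},\qquad X=SA.$$
Let $\mathbf Q_t$ be the law of $X$.

**Proposition 3.** *There is a constant $C_1$ such that, if $C_1n\vee\sqrt p\le r\le p/C_1$ and $\delta\le\delta_0$, then*
$$d_{\rm TV}(\mathbf Q_\delta,\mathbf Q_0)\lesssim\delta\sqrt{np}\,(r/p)^q+p^Ce^{-cr}.$$

### D.1 Proof of Theorem 2

Enlarge $C_1$ so that $C_1\ge5/c_1$, and take $r=\lceil C_1n\vee(C_1p/\sqrt\Gamma)\vee\sqrt p\,\rceil$.

Suppose first that $r\le p/C_1$ and that $p$ exceeds a large constant $p_0(k,\eta)$. With probability at least $1-2e^{-cp}$, we have $\|G\|_{\rm op}\le2\sqrt p$. On this event, $\Sigma=A^2$ has condition number at most $(5p/(c_1r))^2\le\Gamma$. Conditioning on it turns $\mathbf Q_0$ and $\mathbf Q_\delta$ into mixtures of admissible null and alternative sampling distributions.

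By Proposition 3, the total variation distance between these mixtures is at most a constant times
$$\delta\sqrt{np}\,\big((n/p)^q+\Gamma^{-q/2}+p^{-q/2}\big)+p^Ce^{-c\sqrt p}\lesssim\delta/\delta_*+p^{-1/4}.$$
Here the term $p^{-q/2}$ is absorbed by $(n/p)^q$ if $n\ge\sqrt p$, and otherwise contributes at most $p^{-1/4}$. The distance is less than $\eta$ for small $c_*$ and large $p_0$.

In the remaining cases, $\Gamma\wedge(1+p^2/n^2)$ is bounded in terms of $k$ and $\eta$. Take $\Sigma=I$. Since $\chi^2(f_\delta,\phi)\lesssim\delta^2$, Pinsker's inequality bounds the distance between the two samples by $C\delta\sqrt{np}$. This is again less than $\eta$ for small $c_*$. ∎

### D.2 Proof of Proposition 3

*Change of variables.* Set $\rho=\sqrt{r/p}$ and
$$\bar S=S/\sqrt p,\qquad\bar G=G/\sqrt p,\qquad Y=S\bar G,\qquad\bar Y=Y/\sqrt r.$$
Define, almost surely,
$$\tilde G=G+c_1\sqrt r\,\bar S^\top(\bar Y\bar Y^\top)^{-1}\bar Y,\qquad\Phi(S,G)=(Y,\tilde G).$$
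Then $Y\tilde G^\top=YG^\top+c_1r\bar S=(c_1r/\sqrt p)X$. So $X$ is a function of $\Phi$, and it suffices to bound $|\mathbf E_\delta\psi(\Phi)-\mathbf E_0\psi(\Phi)|$ for smooth $\psi$ with $|\psi|\le1$.

*Interpolation.* Let $\Omega_0$ be the set where $\|\bar S\|_{\rm op}\le C_0$ and all singular values of $\bar G$ and $\bar Y$ lie in $[1/4,4]$. Let $\Omega$ be the open set where $\|\bar S\|_{\rm op}<2C_0$ and those singular values lie in $(1/8,8)$. Inserting the cutoff $\chi$ of Lemma D.1 changes each expectation by at most $Ce^{-cr}$.

Put $\tau=w/f_t$, whose derivatives of each order are bounded uniformly in $t$. Differentiating the product density and integrating by parts $k$ times gives
$$\frac d{dt}\mathbf E_t[\chi\psi(\Phi)]=\sum_{i,j}\mathbf E_t\big[\tau(S_{ij})\,\partial_{S_{ij}}^k(\chi\psi(\Phi))\big].\tag{11}$$

*The chain rule.* For fixed $(S,G)\in\Omega$ and small $(a,b)\in\mathbb R^{n\times r}\oplus\mathbb R^{n\times p}$, let $\bar Y_a=\bar Y+a/\sqrt r$ and
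$$\Lambda(a,b)=\sqrt r\,(\bar S+b/\sqrt r)^\top(\bar Y_a\bar Y_a^\top)^{-1}\bar Y_a.$$
Adding $h$ to $S_{ij}$ changes $\Phi$ to $(Y+a,\ G+c_1\Lambda(a,b))$, evaluated at $(a,b)=hv_{ij}$, where
$$v_{ij}=(\mathbf e_i\mathbf e_j^\top\bar G,\ \rho\,\mathbf e_i\mathbf e_j^\top).$$
By the Faà di Bruno formula,
$$\sum_{i,j}\tau(S_{ij})\,\partial_{S_{ij}}^k\psi(\Phi)=\sum_{l=1}^k\langle(D^l\psi)(\Phi),\mathcal B_l\Theta\rangle,\qquad\Theta=\sum_{i,j}\tau(S_{ij})\,v_{ij}^{\otimes k}.$$
Each $\mathcal B_l$ is a sum of boundedly many tensor products of derivatives at zero of the map $(a,b)\mapsto(a,c_1\Lambda(a,b))$.

*Conclusion.* For an array-valued function $u$ of $(S,G)$, write $\|u\|_{(l)}^2=\sum_{j=0}^l\mathbf E_t|D^ju|^2$, where $D^ju$ collects all partial derivatives of order $j$. The right side of (11) has the form $\sum_{l=0}^k\mathbf E_t\langle(D^l\psi)(\Phi),u_l\rangle$. Here $u_l$ equals $\chi\mathcal B_l\Theta$, with $\mathcal B_0=0$, plus terms containing a derivative of $\chi$.

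In $u_l$ and its first $k$ derivatives, every term containing a derivative of $\chi$ vanishes on $\Omega_0$ and is at most $p^C$ in norm. The other terms are controlled by Lemma D.2 and (12). Thus
$$\|u_l\|_{(k)}\lesssim\|\Theta\|_{(k)}+p^Ce^{-cr}.$$
Lemmas D.3 and D.4 now bound (11) by $C(\sqrt{np}\,\rho^k+p^Ce^{-cr})$. Integrate over $t\in[0,\delta]$. ∎

### D.3 Supporting lemmas

The hypotheses of Proposition 3 hold throughout this subsection.

**Lemma D.1.** *For large constants $C_0,C_1$, we have $\mathbf P_t(\Omega_0^c)\lesssim e^{-cr}$. There is a smooth function $\chi$ with values in $[0,1]$ and compact support in $\Omega$, which equals 1 near $\Omega_0$ and satisfies $|D^l\chi|\le p^C$ for $l\le2k$.*

*Proof.* The densities $f_t$ are uniformly sub-Gaussian. By Lemma F.2, with probability at least $1-Ce^{-cp}$, we have $\|\bar S\|_{\rm op}\le C_0$ and the singular values of $\bar G$ lie in $[1/2,2]$.

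Condition on such a $G$. For a unit vector $a\in\mathbb R^n$, the entries of $a^\top S$ are independent, standardized and uniformly sub-Gaussian. The Hanson–Wright inequality shows that $a^\top\bar Y\bar Y^\top a$ is within $1/16$ of $|\bar G|^2/r\in[1/4,4]$, except with probability $2e^{-cr}$. Take a union bound over a $1/4$-net of size $9^n$ and use $n\le r/C_1$. This places the eigenvalues of $\bar Y\bar Y^\top$ in $[1/8,33/8]$ with the required probability.

For the cutoff, let $h=cp^{-2}$. The closed $\ell_\infty$ neighborhood of $\Omega_0$ of radius $3h$ is a compact subset of $\Omega$. Convolve the indicator of the neighborhood of radius $2h$ with a product mollifier of radius $h$. ∎

Call a smooth matrix-valued function $L$ on $\Omega$ *tame* if, for every $l\ge0$,
$$\Big\|\sum_\iota(\partial_\iota L)^\top\partial_\iota L\Big\|_{\rm op}+\Big\|\sum_\iota\partial_\iota L(\partial_\iota L)^\top\Big\|_{\rm op}\le C(l,k)\quad\text{on }\Omega.$$
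Here $\iota$ ranges over ordered $l$-tuples of coordinates of $(S,G)$, and the bound must not depend on $n,p,r,t$. For tame $L$, the product rule gives
$$|D^l(Lu)|\lesssim\sum_{j\le l}|D^ju|.\tag{12}$$

Sums, transposes and tensor products with an identity preserve tameness. So do products, by the product rule and the inequalities
$$\sum_{\iota,\iota'}|\partial_\iota L\,\partial_{\iota'}L'x|^2\lesssim\sum_{\iota'}|\partial_{\iota'}L'x|^2\lesssim|x|^2.$$
Hence so do general tensor products. Differentiating $LL^{-1}=I$ shows by induction that $L^{-1}$ is tame whenever $L$ is tame and $\|L^{-1}\|_{\rm op}\lesssim1$.

**Lemma D.2.** *Each $D^l\Lambda(0)$ with $l\ge1$, viewed as a linear map on the $l$-fold tensor product, is tame. Consequently the maps $\mathcal B_l$ are tame. For a small enough constant $c_1$, the Jacobian $D\Phi$ has a tame right inverse $J$.*

*Proof.* The matrices $\bar S$ and $\bar G$ are tame by inspection, since $n,r\le p$. For $\bar Y=SG/\sqrt{pr}$, the two sums with $l=1$ are
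$$\frac nr\bar G^\top\bar G+\frac{|\bar S|^2}rI\qquad\text{and}\qquad\frac{|\bar G|^2}rI+\bar S\bar S^\top.$$
For $l=2$ they are $2(n/r)I$ and $2I$, and higher derivatives vanish. Since $n\le r$, both $\bar Y$ and $(\bar Y\bar Y^\top)^{-1}$ are tame.

Evaluated on $(a_1,b_1),\dots,(a_l,b_l)$, the derivative $D^l\Lambda(0)$ is a sum of boundedly many terms
$$\pm r^{-(l-1)/2}L_0\,x_1L_1\,x_2\cdots L_{l-1}\,x_lL_l.$$
Up to a permutation of the arguments, $x_i$ is one of $a_i,a_i^\top,b_i^\top$, and each $L_i$ is tame. The factor with $p$ rows stands leftmost in $\Lambda$, so $L_1,\dots,L_{l-1}$ have at most $r$ rows and columns.

Up to fixed coordinate projections and permutations, such a term acts on the tensor product as
$$L_0\otimes\frac{\operatorname{vec}(L_1)^\top}{\sqrt r}\otimes\cdots\otimes\frac{\operatorname{vec}(L_{l-1})^\top}{\sqrt r}\otimes L_l^\top.$$
Each middle factor is tame, because $r^{-1}\sum_\iota|\partial_\iota L_i|^2\le\|\sum_\iota(\partial_\iota L_i)^\top\partial_\iota L_i\|_{\rm op}$. This proves the first two assertions.

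The Jacobian is the tame map
$$D\Phi(\dot S,\dot G)=\big(\dot Y,\ \dot G+c_1D\Lambda(0)(\dot Y,\rho\dot S)\big),\qquad\dot Y=\dot S\bar G+\bar S\dot G.$$
The map $J_0(y,g)=\big((y-\bar Sg)(\bar G^\top\bar G)^{-1}\bar G^\top,\ g\big)$ is also tame. Moreover $D\Phi\,J_0=I+c_1E$, where $E$ is tame and does not involve $c_1$. Choose $c_1$ so that $c_1\|E\|_{\rm op}\le1/2$ on $\Omega$, and take $J=J_0(I+c_1E)^{-1}$. ∎

**Lemma D.3.** *If $u$ is smooth with compact support in $\Omega$, and $l\le k$, then $|\mathbf E_t\langle(D^l\psi)(\Phi),u\rangle|\lesssim\|u\|_{(l)}$.*

*Proof.* Let $e^{-U_\iota}$ be the density of coordinate $\iota$ of $(S,G)$. All derivatives of $U_\iota$ of order at least two are bounded, uniformly in $t$. The adjoint of the gradient is $D^*v=\sum_\iota(U_\iota'v_\iota-\partial_\iota v_\iota)$. It satisfies
$$\partial_\iota D^*v=D^*\partial_\iota v+U_\iota''v_\iota,\qquad\mathbf E_t(D^*v)^2=\mathbf E_t\sum_\iota U_\iota''v_\iota^2+\mathbf E_t\sum_{\iota,\iota'}\partial_\iota v_{\iota'}\,\partial_{\iota'}v_\iota.$$
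The second identity gives $\|D^*v\|_{(0)}\lesssim\|v\|_{(1)}$. Since $\operatorname{diag}(U_\iota'')$ is tame, the first identity and induction give $\|D^*v\|_{(j)}\lesssim\|v\|_{(j+1)}$. Summing over components extends this to tensor-valued $v$, with $D^*$ acting on the first index.

For $l\ge1$, the identity $D\Phi\,J=I$ gives
$$\mathbf E_t\langle(D^l\psi)(\Phi),u\rangle=\mathbf E_t\big\langle D[(D^{l-1}\psi)(\Phi)],(J\otimes I)u\big\rangle=\mathbf E_t\big\langle(D^{l-1}\psi)(\Phi),D^*((J\otimes I)u)\big\rangle.$$
By (12), $\|D^*((J\otimes I)u)\|_{(l-1)}\lesssim\|u\|_{(l)}$. Iterate, and use $|\psi|\le1$ at the last step. ∎

**Lemma D.4.** *We have $\|\Theta\|_{(k)}^2\lesssim np\,\rho^{2k}$.*

*Proof.* The vectors $v_{ij}$ satisfy
$$\langle v_{ij},v_{i'j'}\rangle=1\{i=i'\}\big((\bar G\bar G^\top)_{jj'}+\rho^21\{j=j'\}\big).$$
The $k$th moment of the expression in parentheses is $\lesssim\rho^{2k}$ for $j=j'$, and $\lesssim r^q/p^k$ otherwise. Since $r^q\ge p$,
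$$\mathbf E_t|\Theta|^2\lesssim n\big(p\rho^{2k}+p^2r^q/p^k\big)\lesssim np\,\rho^{2k}.$$
A derivative of $\Theta$ with respect to $S$ vanishes unless all differentiations involve the same entry. For $1\le l\le k$, this gives $\mathbf E_t|D_S^l\Theta|^2\lesssim\sum_{i,j}\mathbf E|v_{ij}|^{2k}\lesssim np\,\rho^{2k}$.

Conditionally on $S$, each $D_S^l\Theta$ is a polynomial of degree at most $k$ in $G$. By Lemma F.1, each further differentiation in $G$ multiplies its mean square by at most $k$. ∎

## E Remaining proofs

*Proof of Corollary 1.* Part (a) follows by solving $\delta_*\asymp1$ in Theorems 1 and 2.

For (b), suppose that all even cumulants of $s_{11}$ of order at least four vanish. Then the difference of two independent copies has normal moments and is therefore normal. Cramér's decomposition theorem implies that $s_{11}$ is normal. So every non-normal law with all moments finite satisfies Assumption 1 for some $k,B,\delta$, and Theorem 1 gives $a=(k-1)/(k+1)$. Conversely, Theorem 2 shows that the fixed density $f_{\delta_0}$ requires this exponent, which tends to 1 with $k$. ∎

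*Proof of Proposition 1.* Let $u=p^{-1/2}(1,\dots,1)^\top$, and first take $\Sigma=uu^\top$. The observations are $u(u^\top\mathbf s_i)$. By Lemma F.3, their joint relative entropy from an $N(0,uu^\top)$ sample is $o(n/p)=o(1)$.

Theorem 1 of Wang and Lopes (2026) applies to normal data with $p\asymp n$ and any covariance matrix with positive diagonal. It states that their statistic $T_n/\hat\sigma_n$ is asymptotically standard normal. Writing $z$ for the normal $(1-\alpha/2)$-quantile, it follows that $\mathbf P(T_n^2\ge z^2\hat\sigma_n^2)\to\alpha$ for our rank-one sample as well.

Now take $\Sigma=uu^\top+hI$ and let $h\downarrow0$ with $n$ fixed and large. The pair $(T_n,\hat\sigma_n^2)$ converges almost surely to its rank-one value, because the denominators in its definition are almost surely nonzero there. For sufficiently small $h=h_n>0$, the rejection probability therefore exceeds the preceding probability by at most $1/n$. ∎

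## F Background results

**Lemma F.1** (Janson, 1997). *If $f$ is a polynomial of degree at most $l$ in independent standard normal variables, then $\|f\|_{L^4}\le3^{l/2}\|f\|_{L^2}$ and $\mathbf E|Df|^2\le l\,\mathbf Ef^2$.*

**Lemma F.2** (Vershynin, 2018, Theorems 4.6.1 and 6.2.1). *Let $W$ be an $a\times b$ matrix with $a\ge b$, and let $\mathbf w$ be a vector, each having independent standardized entries with bounded sub-Gaussian norms. With probability at least $1-2e^{-t^2}$, all singular values of $W$ are within $C(\sqrt b+t)$ of $\sqrt a$. Also, for every fixed matrix $Q$,*
$$\mathbf P(|\mathbf w^\top Q\mathbf w-\operatorname{tr}Q|>t)\le2\exp\big(-c\min\{t^2/|Q|^2,\ t/\|Q\|_{\rm op}\}\big).$$
*The constants depend only on the sub-Gaussian bound.*

**Lemma F.3** (Bobkov et al., 2013, Theorem 1.1). *Let $s_1,s_2,\dots$ be i.i.d. standardized variables with a bounded density, a finite fourth moment and $\mathbf Es_1^3=0$. The relative entropy of $p^{-1/2}\sum_{j\le p}s_j$ with respect to $N(0,1)$ is $o(1/p)$.*
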